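# The Parameter-Less Self-Organizing Map on unbounded inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parameter-Less Self-Organizing Map (PLSOM) measures each fitting error against the largest error seen so far. We ask whether the map stays on the data when the inputs are unbounded, and give answers valid for every finite grid and every input dimension. With a positive minimum neighbourhood size, finite variance suffices. If the tail index is $\alpha<2$, however, every node leaves at the exact rate $t^{(2-\alpha)/(\alpha(2+\alpha))}$. With minimum neighbourhood size zero, Gaussian inputs are harmless but every power tail causes failure. For $\alpha<3$ all nodes but one are lost. For $\alpha>3$ the map collapses and recovers infinitely often.

## 1 Introduction

The PLSOM of Berglund and Sitte [1] replaces the annealing schedules of Kohonen's Self-Organizing Map (SOM) [2] by one ratio, the current error divided by the record error. The synthetic experiments in [1] use bounded data, and even their normally distributed samples are discarded when they fall outside $[0,1]$. The record error was observed to settle quickly.

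When the inputs are not clipped, the record keeps being broken. The algorithm then anneals after all, on a random schedule set by its outliers. Does the map stay on the data? We show that the answer depends on the minimum neighbourhood size, and that it changes at tail indices 2 and 3.

### 1.1 Previous works

The mathematical results of [1] concern ordering in one dimension, mainly for three nodes and uniform inputs. Berglund [3] later observed that the PLSOM is oversensitive to outliers, and proposed normalising by an estimate of the diameter of the inputs. That experimental study is the closest earlier work. We know of no previous theorem on the PLSOM with unbounded inputs.

The classical theory of the SOM, surveyed in [4], assumes a bounded input space and a prescribed gain. Stochastic approximation with heavy-tailed noise is studied in [5, 6], also with prescribed gains. In batch $k$-means, infinite variance can prevent the empirical centres from converging [7]. These results do not cover a gain and a neighbourhood that depend on a running maximum.

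We use three known ideas: drift inequalities [8], the view of winner updates as gradient steps for a quantization error [4, 9], and differentiation of an energy along dilations, as in Derrick's argument [10].

### 1.2 Overview

Section 2 defines the algorithm, Section 3 states the results and Section 4 explains them informally. Section 5 gives examples and Section 6 concludes. All four theorems are proved in Appendix A.

## 2 Algorithm

There are $N\ge2$ nodes, with grid distances $D(i,j)>0$ for $i\ne j$ and weights $w_i\in\mathbb R^d$, $d\ge1$. The inputs $X_1,X_2,\dots$ are independent copies of $X$. For an input $x$, the winner $*$ is a node whose weight is nearest to $x$, with ties broken by any fixed rule. The update is
$$w_i'=w_i+\lambda_i(x-w_i).\tag{1}$$

### 2.1 The ordinary SOM

Suppose the learning rates $\gamma_t\le1$ are prescribed and the width of the Gaussian neighbourhood is bounded below. Then $h\gamma_t\le\lambda_i\le\gamma_t$ for some $h>0$, so $|w_i'|\le(1-h\gamma_t)|w_i|+\gamma_t|x|$. By induction, $E|w_i(t)|\le\max(|w_i(0)|,E|X|/h)$. A finite mean therefore keeps this SOM on the data.

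### 2.2 The PLSOM

The state also contains the record error $r$, and
$$e=|x-w_*|,\qquad r'=\max(r,e),\qquad \epsilon=\frac e{r'},\qquad \lambda_i=\epsilon\exp\Big(-\frac{D(i,*)^2}{\Theta(\epsilon)^2}\Big).\tag{2}$$
Nothing moves if $e=0$. The initial weights and $r(0)\ge0$ are arbitrary. For $\beta>\theta_{\min}\ge0$, the three choices of $\Theta(\epsilon)$ in [1] are
$$\max(\beta\epsilon,\theta_{\min}),\qquad \theta_{\min}+(\beta-\theta_{\min})\epsilon,\qquad \theta_{\min}+(\beta-\theta_{\min})\log\big(1+(\exp(1)-1)\epsilon\big).$$
We allow all three, and say that the map has a *floor* if $\theta_{\min}>0$. The usual values in [1] are $\theta_{\min}=1$ for the first two rules and $\theta_{\min}=0$ for the third.

### 2.3 The inputs

We say that $X$ has *tail index* $\alpha>0$ if it has a density $f$ with
$$|x|^{d+\alpha}f(x)-g(x/|x|)\to0\qquad(|x|\to\infty),$$
where $g$ is positive and continuous on the unit sphere. Student distributions with $\alpha$ degrees of freedom are examples.

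## 3 Performance

Let $\rho_1(t)\le\dots\le\rho_N(t)$ be the sorted norms of the weights after $t$ inputs. A random quantity $Y_t$ is *of order* $y_t$ if both $Y_t/y_t$ and $y_t/Y_t$ are bounded in probability as $t\to\infty$.

**Theorem 1 (stability).** *The sequence $\rho_N(t)$ is bounded in probability if*

*(a) the map has a floor and $E|X|^2<\infty$, or*

*(b) $X$ is a nondegenerate Gaussian vector, with or without a floor.*

**Theorem 2 (escape).** *If $X$ has tail index $\alpha<2$, then $\rho_1(t)$ is of order $t^{(2-\alpha)/(\alpha(2+\alpha))}$. With a floor, so is $\rho_N(t)$.*

**Theorem 3 (collapse).** *Without a floor, if $X$ has tail index $\alpha<3$, then $\rho_2(t),\dots,\rho_N(t)$ are of order $t^{1/\alpha}$. If $2<\alpha<3$, the weight of smallest norm converges in probability to the unique $\mu$ with $E[\,|X-\mu|(X-\mu)]=0$.*

**Theorem 4 (alternation).** *Without a floor, if $X$ has tail index $\alpha>3$, there are $\pi_0,\eta,R>0$, independent of the initial state, such that for all large $t$*
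$$P\big(\rho_2(t)\ge\eta t^{1/\alpha}\big)\ge\pi_0,\qquad P\big(\rho_N(t)\le R\big)\ge\pi_0.$$
*Almost surely, each of these events occurs for infinitely many $t$.*

The number of nodes that remain on the data is thus as follows.

| Input | With a floor | Without a floor |
|---|---|---|
| Gaussian | $N$ | $N$ |
| $\alpha>3$ | $N$ | sometimes $N$, sometimes at most 1 |
| $2<\alpha<3$ | $N$ | 1 |
| $\alpha<2$ | 0 | 0 |

### 3.1 Limitations

We do not settle $\alpha=3$ without a floor, and at $\alpha=2$ we prove only the first assertion of Theorem 3. The results are asymptotic. The constants involve $\exp(-\max D^2/\beta^2)$, so the effects may appear very late if $\beta$ is small compared with the grid. The variant in [3] is not covered.

## 4 Analysis

This section is heuristic and is not used in the proofs.

**The threshold 2.** After $t$ inputs, $r\approx t^{1/\alpha}$. A distant input $x$ moves the winner by about $|x|^2/r$, which is why the second moment matters. Ordinary inputs bring the nearest node back from distance $\ell$ in about $r/\ell$ steps. Jumps of length $\ell$ occur once in about $(r\ell)^{\alpha/2}$ steps. Equating these times gives $\ell=r^{(2-\alpha)/(2+\alpha)}$.

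**Stranding.** A large record has $\epsilon=1$ and throws the whole map to distance of order $r$. The nearest node then returns. Without a floor, its neighbourhood shrinks so fast during the return that the other nodes are left behind.

**The threshold 3.** The stranded nodes now move mainly by winning outliers, which is gradient descent for the cubic quantization error. A node at distance $\rho$ saves about $\rho^{3-\alpha}$ of this error. It is therefore pushed outwards if $\alpha<3$. If $\alpha>3$ it returns, but this takes about $r\rho^{\alpha-1}\approx t$ steps. That is also the waiting time for the next large record, whatever the value of $\alpha$.

## 5 Applications

For Cauchy inputs in any dimension, every node of a PLSOM with a floor is at distance of order $t^{1/3}$. For $1<\alpha<2$, the SOM of Section 2.1 stays on the data while the PLSOM leaves it.

Only the tail matters. Take the uniform distribution on the unit square and mix in any positive proportion of a Student distribution with $2.5$ degrees of freedom. With probability tending to one, a PLSOM without a floor maps the whole square to a single node, however large the grid.

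## 6 Conclusion

On unbounded data, the minimum neighbourhood size decides whether the PLSOM works. Any positive value keeps the whole map on data of finite variance. With the value zero, a power tail of any index strands all nodes but one with a probability that does not tend to zero. Below tail index 2, no choice of $\beta$ and $\theta_{\min}$ keeps any node on the data.

## Appendix A. Proofs of Theorems 1–4

We first prove stability, then establish lemmas on power tails, and then treat stranding, recovery and the nearest node.

A prime denotes the value after one step and $\Delta$ the increment. Positive constants $c,C$ may change from line to line. They may depend on the grid, on $\Theta$, on the input law and on the number $K$ of Lemma 2, but not on $t$ or the state. Other dependence is shown explicitly.

Put $M_t=\max(r(0),\rho_N(0),|X_1|,\dots,|X_t|)$. From (1) and (2),
$$|w_i'|\le\max(|w_i|,|x|),\qquad |e-\rho_1|\le|x|,\qquad \rho_N(t)\le M_t,\qquad r(t)\le2M_t.\tag{3}$$
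Azuma's inequality and a union bound give the following fact.

**(A)** Suppose each event in a finite sequence has conditional probability at least $\pi>0$ given the past. Then, with probability at least $1-\delta$, at least $\pi n/2-C_{\pi,\delta}$ of the last $n$ events occur, simultaneously for all $n$.

### A.1 Stability

With a floor, $\lambda_i\ge h\epsilon$ for a constant $h\in(0,1]$.

**Lemma 1:** *With a floor,*
$$|w_i'|\le(1-h\epsilon/2)|w_i|+\min(|x|,3|x|^2/r').\tag{4}$$
*Also, if $s\ge2$ and $r(s)>r(s-1)$, then $r(s)\le\frac43|X_s-X_{s-1}|$.*

**Proof:** If $|x|\le|w_i|/2$, then $|w_i'|\le(1-\lambda_i/2)|w_i|$. Otherwise $e\le3|x|$, and $\lambda_i|x|$ is at most the minimum in (4).

After step $s-1$, the winner is at distance $e(1-e/r(s-1))\le r(s-1)/4$ from $X_{s-1}$. A new record at step $s$ therefore satisfies $r(s)\le r(s)/4+|X_s-X_{s-1}|$. ∎

**Proof of Theorem 1(a):** By (3) we may assume that $X$ is unbounded. Fix $N+1$ distinct points of its support. In every state one of them is at distance at least $c$ from all weights, so $P(e\ge c\mid\text{past})\ge c$.

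Write $e_s$ for the error at step $s$. By (A) and the strong law of large numbers, with probability at least $1-\delta$,
$$\sum_{j=0}^{n-1}e_{t-j}\ge cn-C_\delta,\qquad \sum_{j=0}^{n-1}|X_{t-j}|^2\le C_\delta n\qquad\text{for all }n\le t.$$
On this event $r:=r(t)\ge c$ for large $t$. Iterating (4), with $\epsilon\ge e/r$ at every step, gives
$$|w_i(t)|\le|w_i(0)|+C_\delta\sum_{n=0}^{t-1}\min\Big(|X_{t-n}|,\frac{|X_{t-n}|^2}{r(t-n)}\Big)\exp(-cn/r).$$
By summation by parts, the terms with $r(t-n)=r$ total at most $C_\delta r^{-1}\sum_n\exp(-cn/r)\le C_\delta$.

If $r(t-n)<r$, Lemma 1 applied to the last record gives $r\le C_\delta\sqrt n$. The corresponding term is at most $C_\delta\sqrt n\exp(-c_\delta\sqrt n)$, which is summable. ∎

**Proof of Theorem 1(b):** Choose a norm with $\log f(x)=-(1+o(1))\|x\|^2$. For $\kappa\in\{3/4,9/10\}$ let $\phi(w)=\exp(\kappa\|w\|^2)$ and $V_\kappa=\sum_i\phi(w_i)$. Put $\bar r=\max(r,1)$. We claim that, for some $R$ and in every state,
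$$E\,\Delta V_\kappa\le(C\,1_{\rho_N\le R}-1)/\bar r.\tag{5}$$
Convexity gives $\Delta\phi(w_i)\le\lambda_i(\phi(X)-\phi(w_i))$. This is positive only if $\|w_i\|<\|X\|$, and then $\lambda_i\le C(1+|X|)/\bar r$. The positive terms therefore have mean at most $C/\bar r$.

Fix a small $\delta>0$ and let $\rho_N$ be large. Some weight $w$ has $y=\|w\|\ge\delta^N\max_i\|w_i\|$ with no $\|w_i\|$ in $(\delta y,y)$. The input lies within distance 1 of $3w/4$ with probability at least $\exp(-0.6y^2)$. It is then closer to $w$ than to any weight with $\|w_i\|\le\delta y$. Hence $\|w_*\|\ge y$, $\epsilon\ge1/\bar r$ and $\phi(w_*)-\phi(X)\ge\frac12\exp(\kappa y^2)$. This proves (5).

Let $a=\sqrt{\log t}$. Since $\max_{s\le t}\|X_s\|/a\to1$ in probability, with probability tending to one we have $r\le Ca$ and $V_{3/4}\le t^{0.8}$ up to time $t$.

Let $T$ be the time of visit number $\lceil\sqrt t\,\rceil$ to $\{\rho_N\le R\}$. By (5), $E\sum_{s<T}1/\bar r(s)\le V_\kappa(0)+C\sqrt t$, so $P(T<t/3)\to1$. The inputs following these visits are independent copies of $X$, and their maximum is of order $a$. Hence $ca\le r\le Ca$ throughout $[t/2,t]$ with probability tending to one. We stop the process if these bounds fail.

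Consider a block of $\lceil a2^{1.05j}\rceil$ steps in $[t/2,t]$ that starts with $V_{3/4}\le2^j$. By (5), the mean time to reach $\{\rho_N\le R\}$ is at most $Ca2^j$. After such a visit, $V_{9/10}$ has mean at most $C2^{1.05j}$ at the end of the block. So, except with probability $C2^{-j/20}$, an unstopped block ends with
$$V_{3/4}\le NV_{9/10}^{5/6}\le N(2^{1.1j})^{5/6}\le2^{j-1},$$
provided that $j$ is large.

Run the blocks $j=\lceil0.8\log_2t\rceil,\dots,j_0$ in decreasing order, ending at time $t$. Their total length is $o(t)$. Thus $P(V_{3/4}(t)>2^{j_0})\le C2^{-j_0/20}+o(1)$. ∎

### A.2 Lemmas on power tails

From now on $X$ has tail index $\alpha$, and
$$a=t^{1/\alpha},\qquad \nu(dx)=g(x/|x|)\,|x|^{-d-\alpha}dx.$$
The density of $X/a$, multiplied by $t$, converges to that of $\nu$ uniformly on compact sets avoiding 0. A union of $N$ balls of radius $u/(4N)$ covers at most a quarter of the annulus $u\le|x|\le2u$. So for large $u$ and in every state,
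$$P\big(u\le|X|\le2u,\ e\ge u/(4N)\big)\ge cu^{-\alpha}.\tag{6}$$

**Lemma 2:** *For each $\delta>0$ there is $K\ge1$, independent of the initial state, such that the following holds with probability at least $1-\delta$ for all large $t$: $M_t\le Ka$, and the first time $s_0$ at which $\min(\rho_1,r)\ge a/K$ is at most $t/2$.*

**Proof:** Let $L=3\exp(\max D^2/\beta^2)$. If $u\ge M_{s-1}$ and $|X_s|\ge Lu$, then $e\ge2u\ge r$, so $\epsilon=1$. After this step $\rho_1\ge2u$ and $r\ge2u$.

For $\kappa>0$ and large $t$ we have $\kappa a\ge M_0$. Consider the successive inputs that exceed the current level $u=\max(\kappa a,M_{s-1})$. Each exceeds $Lu$ with conditional probability at least $L^{-\alpha}/2$. Choose $n$ so that one of the first $n$ does so with probability at least $1-\delta/3$.

The first such success then comes no later than the first input exceeding $L^n\kappa a$. For small $\kappa$, that input arrives by time $t/2$ with probability at least $1-\delta/3$. Finally, take $K\ge1/\kappa$ so large that $P(M_t>Ka)\le\delta/3$. ∎

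Call a state *regular* if $\rho_N\le Ka$ and $a/K\le r\le2Ka$. Inputs of norm at most $Ka$ preserve regularity. The algorithm commutes with dilations, and *scaled units* means that inputs, weights and $r$ are divided by $a$.

**Lemma 3:** *In scaled units, let the state be regular and $|x|\le K$. If $|x|\le\rho_1^2/(32K)$, then $\rho_1'\le\rho_1-\rho_1^2/(16K)$. In all cases, for integers $p\ge1$,*
$$\Delta(\rho_1^{2p})\le-\rho_1^{2p+1}/(16K)+C_p|x|^p.$$

**Proof:** In the first case $e\ge\rho_1/2$, so
$$|w_*'|\le|x|+e-e^2/r'\le\rho_1+2|x|-\rho_1^2/(8K).$$
This gives both claims. Otherwise $\rho_1$ and $\rho_1'$ are at most $C|x|^{1/2}$, by (3). ∎

Put $J(x)=e\,\langle x-w_*,w_*\rangle$ and $G(x)=|x|^3-e^3$. Then
$$\Delta|w_*|^2=2J/r'+e^4/r'^2.\tag{7}$$

**Lemma 4:** *Consider a finite set of weights that contains $0$ and has largest norm $b>0$. Then $0\le G\le3b|x|^2$. On the part $|x|\ge b$ of a cone of fixed aperture, $G\ge b|x|^2/2$. Moreover,*
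$$3\int_{|x|\le u}J\,d\nu=(3-\alpha)\int_{|x|\le u}G\,d\nu-u^{-\alpha}\int_{|\theta|=1}G(u\theta)g(\theta)\,d\theta.\tag{8}$$

**Proof:** The first bounds follow from $|x|-b\le e\le|x|$. Let $w$ be a weight of norm $b$. If $|x|\ge b$ and $\langle x,w\rangle\ge\frac34b|x|$, then $e^2\le|x|^2-b|x|/2$. Hence $G\ge|x|(|x|^2-e^2)\ge b|x|^2/2$.

Along a ray $x=s\theta$, the function $G$ is locally Lipschitz and vanishes near $s=0$. Almost everywhere, $s\,\partial_sG=3G-3J$. Multiply by $s^{-\alpha-1}g(\theta)$ and integrate by parts. ∎

### A.3 Stranding

In this subsection there is no floor and we use scaled units. Since $\Theta(\epsilon)\le C\epsilon$,
$$\lambda_i\le1-c,\qquad\lambda_i\le C_n\epsilon^n\qquad(i\ne*,\ n\ge1).\tag{9}$$
The proof has three steps.

1. We show that a node is seldom dragged close to the origin.
2. We bound the inward drift of the $k$ nearest nodes when one of them is at the origin.
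3. We transfer this bound to the actual process and apply it for $k=N,\dots,2$.

**Lemma 5:** *In a regular state with $w_i\ne0$, and for any way of breaking ties,*
$$\int_{|x|\le K}1_{*\ne i}\,\log^+\frac{|w_i|}{|w_i'|}\,dx\le C.$$

**Proof:** For $d\ge2$, projection orthogonal to $x$ and (9) give $|w_i'|\ge c|w_i||\sin\angle(x,w_i)|$. The logarithm of this sine is integrable.

For $d=1$, assume by symmetry that $w_i=-b<0$, and fix the identity $j\ne i$ of the winner. If $|w_i'|\le yb$ with $y\le1/2$, then $x>-b$ and $|F(x)|\le2y$, where
$$F(x)=\log\epsilon-\frac{D(i,j)^2}{\Theta(\epsilon)^2}+\log\frac{x+b}b,\qquad\epsilon=\min(1,|x-w_j|/r).$$
The range of $x$ splits into at most four intervals on which $\epsilon$ is affine. On each, the first two terms of $F$ are concave, because $\Theta$ is positive and concave. Thus $F''\le-(2K)^{-2}$.

If three points of $\{|F|\le2y\}$ in one interval are mutually at least $s$ apart, this forces $s^2\le Cy$. So the set has length at most $C\sqrt y$. Integrate against $dy/y$ and sum over $j$. ∎

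For $2\le k\le N$ define
$$Q_k=\rho_2^2+\dots+\rho_k^2,\qquad V_k=\log(NK^2/Q_k),$$
and set $\rho_{N+1}=\infty$. The function $Q_k$ is nondecreasing and 1-Lipschitz in each $|w_i|^2$, and $\sqrt{Q_k}$ is Lipschitz in the weights.

**Lemma 6:** *Let $\alpha<3$ and $\zeta>0$. In every regular state with $0=\rho_1<\rho_2$ and $\rho_{k+1}\ge\zeta$, and for any way of breaking ties,*
$$\int_{|x|\le K}\Delta V_k\,d\nu\le C_\zeta.$$

**Proof:** Write $Q=Q_k=q^2$, and let $\tilde Q$ be its value when only the winner has moved. The integral equals $I_1+I_2$, where
$$I_1=\int_{|x|\le K}\log(Q/\tilde Q)\,d\nu,\qquad I_2=\int_{|x|\le K}\log(\tilde Q/Q')\,d\nu.$$
Both converge at $x=0$, because there $\tilde Q=Q$ and (9) applies.

Since one weight is 0, we have $e\le|x|$, that is, $\langle x,w_*\rangle\ge|w_*|^2/2$. Therefore
$$\epsilon\le K|x|,\qquad|w_*|\le2|x|,\qquad|w_*'|\ge|w_*|/2,\qquad\Delta|w_*|^2\ge-\epsilon|w_*|^2.\tag{10}$$
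In particular $\tilde Q\ge Q/4$.

*The other nodes.* Let $\gamma=\alpha/(4(d+\alpha))$ and $x_0=c_0q^\gamma$, with $c_0$ small. If $|x|\le x_0$, then by (9) each non-winner moves at most $C|x|^{4+1/\gamma}\le Cc_0^{1/\gamma}q|x|^4$. So $\log(\tilde Q/Q')\le C|x|^4$, which is integrable.

If $|x|>x_0$, the density of $\nu$ is at most $Cq^{-\alpha/4}$, and
$$\log(\tilde Q/Q')\le2\sum_{i\ne*,\ w_i\ne0}\log^+(|w_i|/|w_i'|).$$
Lemma 5 now gives $I_2\le Cq^{-\alpha/4}$.

*The winner.* By (10), $\log(Q/\tilde Q)\le4(Q-\tilde Q)_+/Q\le C|x|^3/q^2$. As $\alpha<3$, this gives $I_1\le C/q^2$. It therefore suffices to prove $I_1\le-cq^{-\alpha/2}$ when $q$ is small in terms of $\zeta$.

Let $S$ be the set of the $k$ nearest nodes. By (10), inputs with $|x|<\zeta/2$ are won in $S$, and a winner outside $S$ leaves $Q$ unchanged. Hence
$$\log(Q/\tilde Q)\le C|x|\min(1,|x|^2/q^2).\tag{11}$$

Suppose $\alpha<2$. The right side of (11) has integral $O(q^{1-\alpha}+\log(1/q))=o(q^{-\alpha/2})$. Inputs with $24Kq\le|x|^2\le96Kq$ have $\nu$-measure at least $cq^{-\alpha/2}$. They satisfy $e\ge|x|/2$ and move a node of $S$ by $e^2/r'\ge3q$, so that $\tilde Q\ge4Q$. This gives the required bound.

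Suppose $2\le\alpha<3$. Fix a large $L$ and then take $q$ small. For $|x|\le Lq$ we have $r'=r$, and (7) gives $\tilde Q/Q\ge1+z$ with $z=2J/(rq^2)$. This includes the case $w_*=0$, where $J=0$ and $\tilde Q\ge Q$. On this range $|z|\le C|x|^3/q^2\le C_Lq$, so $\int z^2d\nu\le C_Lq^{2-\alpha}$.

Apply Lemma 4 to $S$, whose largest norm lies in $[q/\sqrt N,q]$. For large $L$,
$$\int_{|x|\le Lq}J\,d\nu\ge q^{3-\alpha}\Big(c\int_1^Ls^{1-\alpha}ds-CL^{2-\alpha}\Big)\ge cq^{3-\alpha}.$$
Use $\log(1+z)\ge z-z^2$ for $|x|\le Lq$ and (11) elsewhere. This yields
$$I_1\le-cq^{1-\alpha}+C_Lq^{2-\alpha}+C(Lq)^{1-\alpha}\le-\tfrac c2q^{1-\alpha}\le-\tfrac c2q^{-\alpha/2}.\qquad∎$$

Fix an integer $p>\alpha$. For $0<\eta\le1/K$ put
$$U=\log\frac{NK^2}{\max(Q_k,\eta^2)}+A\rho_1^{2p}.$$
On regular states $U$ is continuous and nonnegative.

**Lemma 7:** *For any $\alpha$, the constant $A$ can be chosen independently of $\eta$ so that the following holds. There is $\sigma_\eta>0$ such that, in regular states with $\rho_2\ge\eta$,*
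$$\Delta U\le-\rho_1^{2p+1}+C_\eta|x|^p\qquad\text{for }|x|\le\sigma_\eta.$$

**Proof:** If $x=0$, the winner is a nearest node and moves inwards, which does not change $Q_k$. The other weights are multiplied by $1-\lambda_i$. By (9), the first term of $U$ rises by at most $C\rho_1^{2p+1}$. Take $A=16K(C+2)$. Lemma 3 then gives $\Delta U\le-2\rho_1^{2p+1}$ at $x=0$.

If $\rho_1,|x|\le\sigma\le\eta/8$, the nearest node wins and its move again leaves $Q_k$ unchanged. By (9), the first term rises by at most $C_\eta(\rho_1+|x|)^{2p+2}$. For small $\sigma$, Lemma 3 gives the claim.

The remaining states, those with $\rho_1\ge\sigma$, form a compact set. The update is continuous for each fixed winner, and the condition of being a winner is closed. So on this set the bound at $x=0$ extends to small $|x|$, with 2 replaced by 1. ∎

**Lemma 8:** *Let $\alpha<3$. There is $B_\zeta>0$, independent of $\eta$, such that for $t\ge t_0(\eta,\zeta)$ and $x=X/a$,*
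$$E[\Delta U;\ |x|\le K]\le B_\zeta/t$$
*in all regular states with $\rho_2\ge\eta$ and $\rho_{k+1}\ge\zeta$.*

**Proof:** These states form a compact set. It suffices to bound $\limsup tE[\Delta U;|x|\le K]$ along sequences in which $t\to\infty$ and the states converge.

Fix $\sigma\le\sigma_\eta$. By Lemma 7, inputs with $|x|\le\sigma$ contribute at most $-t\rho_1^{2p+1}/2+C_\eta\sigma^{p-\alpha}$ for large $t$. The other inputs contribute a bounded amount. If $\rho_1>0$ in the limit state, the upper limit is therefore $-\infty$.

Otherwise apply Fatou's lemma for upper limits on $\sigma<|x|\le K$, breaking ties in the limit state so as to maximise $\Delta U$. In that state $\Delta U\le\Delta V_k+A|x|^{2p}$. Let $\sigma\to0$ and use Lemma 6. ∎

**Proof of the first assertion of Theorem 3:** Take $K$ and $s_0$ from Lemma 2. If the state at $s_0$ is regular, then $U(s_0)\le U_0:=\log(NK^4)+AK^{2p}$. Put $\eta_{N+1}=1/K$. For $k=N,\dots,2$ choose $\eta_k<\eta_{k+1}$ so small that
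$$\frac{U_0+B_{\eta_{k+1}}}{2\log(K/\eta_k)}\le\frac\delta N.$$
Set $\eta=\eta_2$ and take $t$ large.

Start at $s_0$, and stop when $\rho_k<\eta_k$ for some $k\ge2$. Replace $U$ by 0 for good if an input exceeds $K$. By Lemma 8, for each $k$ the stopped $U$ has mean at most $U_0+B_{\eta_{k+1}}$ at time $t$.

If $\rho_k<\eta_k$, then $U\ge2\log(K/\eta_k)$. So each $k$ causes a stop with probability at most $\delta/N$. In the original units,
$$P\big(M_t\le Ka,\text{ and }r\ge a/K,\ \rho_2\ge\eta a\text{ throughout }[t/2,t]\big)\ge1-2\delta.\tag{12}$$
Since $\rho_N(t)\le M_t$, the assertion follows. ∎

**Proof of the first bound of Theorem 4:** This argument works for every $\alpha$. Use Lemma 2 with $\delta=1/2$. Take $k=2$, and choose $\eta$ with $\log(NK^2/\eta^2)>U_0+1$.

For $\sigma\le\sigma_\eta$, the $t$ inputs after $s_0$ all have $|x|\le\sigma$ with probability at least $\exp(-C\sigma^{-\alpha})$. Given this, the sum of the terms $C_\eta|x|^p$ of Lemma 7 has mean at most $1/2$ if $\sigma$ is small. It is therefore at most 1 with probability at least $1/2$. In that case $U\le U_0+1$ up to time $t$, so $\rho_2$ never falls below $\eta$. ∎

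### A.4 Recovery

Here there is no floor and $\alpha>3$. We use the original units, and take $K$ from Lemma 2 with $\delta=1/2$. Nodes on the data move much more often than distant ones, so we need a measure of size that ignores them.

**Lemma 9:** *For each $\kappa\in(0,1]$ there is $\delta\in(0,\kappa/2)$ with the following property. Let $S$ be a nonempty proper set of nodes and $q^2=\sum_{i\in S}|w_i|^2\ge\delta^{-2}$. Suppose that $|w_i|\ge\kappa q$ on $S$, that $|w_i|\le\delta q$ off $S$, and that $u\ge q/\delta$. Then*
$$E[J(X);\ *\in S,\ |X|\le u]\le-\delta q^{3-\alpha}.$$

**Proof:** Otherwise take counterexamples with $\delta\to0$, divide lengths by $q$, and pass to a convergent subsequence with $S$ fixed. The weights off $S$ tend to 0.

The event $*\in S$ forces $|x|\ge\kappa/4$, and $|J|\le(1+|x|)^2$. By dominated convergence, $q^{\alpha-3}$ times the expectation tends to $\int J\,d\nu$ for the limit weights. Here we use that $J=0$ when $w_*=0$. Letting $u\to\infty$ in (8) shows that this integral is $\frac{3-\alpha}3\int G\,d\nu<0$, a contradiction. ∎

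Put $\xi_0=1$. For $m=1,\dots,N$ let $\kappa_m=\sqrt{\xi_{m-1}}/2$, take the corresponding $\delta_m$ from Lemma 9, and let $\xi_m=\delta_m^2/3\le\xi_{m-1}/2$. Set $\xi=\xi_N$, $H_N=1$ and $H_m=(1+\xi_m)H_{m+1}$. Define
$$Y_S=H_{|S|}\sum_{i\in S}|w_i|^2,\qquad Y=\max_{S\ne\emptyset}Y_S,$$
so that $\rho_N^2\le Y\le NH_1\rho_N^2$.

Call $S$ *active* if $(1+\xi)Y_S\ge Y$. Let $S$ be active, $m=|S|$ and $q^2=\sum_S|w_i|^2$. Comparing $S$ with the sets obtained by adding or removing one node gives
$$|w_i|^2\le3\xi_mq^2=\delta_m^2q^2\quad(i\notin S),\qquad |w_i|^2\ge\frac{\xi_{m-1}-\xi}{1+\xi_{m-1}}\,q^2\ge\kappa_m^2q^2\quad(i\in S).\tag{13}$$
The second bound is trivial when $m=1$.

**Lemma 10:** *There are $B,R,\omega_0>0$ with the following property. Suppose that $b\ge R$, $\omega:=(b/a)^{1/3}\le\omega_0$, $a/K\le r\le2Ka$ and $Y\le2b^2$. Then after $n=\lceil Bab^{\alpha-1}\rceil$ steps, $Y\le b^2$ and $r$ is unchanged, except with probability $C(\omega+\omega^{\alpha-3})$.*

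**Proof:** Put $u=b/\omega$ and $\varphi=b^{1-\alpha}/a$. One of the $n$ inputs exceeds $u$ with probability at most $Cnu^{-\alpha}\le C\omega^{\alpha-3}$. After $s$ steps let
$$y_s=2-\frac{3s}{2n},\qquad\Psi=\sum_S(Y_S/b^2-y_s)_+^2.$$
Initially $\Psi=0$. Replace $\Psi$ by 0 for good if an input exceeds $u$, and stop if $\Psi>(\xi/8)^2$.

Until one of these happens, $Y/b^2\le y_s+\xi/8$ and $e\le2u<r$. So $r$ is constant and each weight moves at most $Cu^2/a=C\omega b$ per step. A set with $Y_S/b^2<y_s-\xi/8$ thus contributes nothing to the next value of $\Psi$. Every other set is active and has $cb\le q\le Cb$. Fix such a set $S$.

By (3) and (13), an input with $|X|<\kappa_mq/4$ does not increase $Y_S$. For larger inputs $e\le C|X|$. A non-winner then has $\Delta|w_i|^2\le\lambda_i|X|^2\le C|X|^4/a^2$, by convexity and (9). Together with (7), this shows that on $\{|X|\le u\}$ the increment of $Y_S/b^2-y_s$ is at most
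$$Z=\frac3{2n}+\Big(\frac{2H_mJ\,1_{*\in S}}{rb^2}+\frac{C\omega|X|^2}{ab}\Big)1_{|X|\ge\kappa_mq/4}.$$
Set $Z=0$ when $|X|>u$, and note that $E[|X|^2;|X|\ge cb]\le Cb^{2-\alpha}$.

If $m<N$, Lemma 9 and (13) give $EZ\le(3/(2B)-c+C\omega)\varphi$. This is negative for large $B$, large $R$ and small $\omega_0$.

If $m=N$, we have only $EZ\le C\varphi$. But now each input with $|X|<\kappa_Nq/4$ pulls its winner inwards and lowers $Y_S/b^2$ by at least $cb/a=cb^\alpha\varphi$. For large $R$ we may therefore subtract $2C\varphi$ from $Z$ on these inputs, after which $EZ\le0$.

In both cases $|Z|\le C\omega$ and $E|Z|\le C/n$, so $EZ^2\le C\omega/n$. Since $(y+Z)_+^2\le y_+^2+2y_+Z+Z^2$, the stopped $\Psi$ has mean at most $C\omega$ after $n$ steps. A stop therefore has probability at most $C\omega$. If there is no stop and no input exceeds $u$, then $Y/b^2\le1/2+\xi/8\le1$ at the end. ∎

**Proof of the rest of Theorem 4:** Let $b_j=2^{j/2}R$. For a small constant $\sigma>0$, let $j_1$ be the largest $j$ with $b_j\le\sigma a$. Run the blocks of Lemma 10 for $j=j_1,\dots,0$, ending at time $t$. Their total length is at most $C\sigma^{\alpha-1}t\le t/4$, and their failure probabilities total at most $C\sigma^c\le1/2$.

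It remains to show that $Y\le\sigma^2a^2$ at their starting time $t_1$, with probability bounded below. Let $v=\sigma a/(3\sqrt{NH_1})$. The state at time $\lfloor t/2\rfloor$ is regular with probability at least $1/2$. With probability at least $c_\sigma$, all further inputs up to $t_1$ have norm at most $2v$. Condition on these events.

The numbers $(|w_i|-2v)_+$ then never increase. By (6), each step has $\epsilon\ge c_\sigma$ with conditional probability at least $c_\sigma/t$. Such a step multiplies all these numbers by at most $1-c_\sigma$. A fixed number of such steps makes $\rho_N\le3v$, and hence $Y\le\sigma^2a^2$. That many occur among $t/4$ steps with probability bounded below. This proves the second bound.

The constants do not depend on the initial state, so both bounds apply to the process restarted at any time. After halving $\eta$, the conditional probability that a given one of the two events occurs infinitely often is always at least $\pi_0$. Lévy's zero–one law completes the proof. ∎

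### A.5 The nearest node

It remains to prove Theorem 2 and the convergence in Theorem 3. Let $\tau=t^{2/(2+\alpha)}$, and put
$$(n,u)=\big(\lceil\tau\log^2t\rceil,\ a/\log t\big)\ \text{ if }\alpha<2,\qquad(n,u)=\big(\lceil a\log^2t\rceil,\ \sqrt a/\log t\big)\ \text{ if }2<\alpha<3.$$
Since $nP(|X|>u)\to0$, we may condition the last $2n$ inputs to have norm at most $u$. They remain independent. By Lemma 2, we may also assume that the state at time $t-2n$ is regular.

By Lemma 3 and (3), $\rho_1=o(a)$ throughout the last $n$ steps, uniformly. So $r$ is constant there, and lies in $[a/K,2Ka]$.

Without a floor, on the event (12) the same node wins all the last $n$ inputs. Its weight agrees with that of a one-node map started at time $t-n$, and such a map satisfies $\lambda_i\ge h\epsilon$ with $h=1$. We may therefore assume $N=1$ for the convergence in Theorem 3, and $\lambda_i\ge h\epsilon$ with $N\ge1$ for Theorem 2.

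**Proof of the convergence in Theorem 3:** Under the original law, $E[|X-w|^3-|X|^3]$ is finite, strictly convex and coercive in $w$. Its unique critical point is $\mu$. Under the conditioned law, $E[|X-\mu|(X-\mu)]=o(1)$ and $E|X-\mu|^4\le Cu^2=o(r)$.

Let $v=|w-\mu|=o(r)$. Apply the inequality
$$\big\langle|y|y-|z|z,\ y-z\big\rangle\ge\tfrac12(|y|+|z|)|y-z|^2$$
with $y=X-w$ and $z=X-\mu$. Since $E(|y|+|z|)\ge c(1+v)$,
$$E\,\Delta(v^2)\le\frac{o(1)v-c(1+v)v^2}r+\frac{C(v^4+u^2)}{r^2}\le\frac{-cv^2+o(1)}r.$$
Hence $Ev(t)^2\le r^2\exp(-cn/r)+o(1)\to0$. ∎

Now let $\alpha<2$ and $\ell=a/\tau=\tau^{2/\alpha}/a$, which is the rate in Theorem 2. Truncation and Markov's inequality give
$$P\big(|X_1|^2+\dots+|X_m|^2>y\big)\le Cmy^{-\alpha/2},\tag{14}$$
also under the conditioned law.

For fixed $L\ge1$ put $b_m=Lm^{2/\alpha}/r$. We consider integers $m\le c_L\tau$ with $m/\tau$ bounded below, where $c_L$ is small enough that $16mb_m\le r$. Then $b_m$ is comparable to $\ell$, and $1\ll b_m\ll\sqrt{b_mr}\ll u$.

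**Lemma 11:** *During the last $n$ steps, for large $t$:*

*(i) From a state with $\rho_1\ge b_m$, the bound $\rho_1\ge b_m/2$ holds for the next $2m$ steps, except with probability $CL^{-\alpha/2}$.*

*(ii) From any state, one of the next $m$ steps ends with $\rho_1\ge b_m$, with probability at least a constant $\pi_L>0$.*

**Proof:** Write $b=b_m$. By (1) and (3),
$$\rho_1'\ge\rho_1-\epsilon(\rho_1+|X|)\ge\rho_1-2(\rho_1^2+|X|^2)/r.\tag{15}$$
The right side increases in $\rho_1$ on $[0,r/4]$, and $\rho_1=o(r)$. So $\min(\rho_1,b)$ falls by at most $2(b^2+|X|^2)/r$ per step. Over $2m$ steps it falls by at most $b/2$, unless $\sum|X|^2>br/8$. Now (14) gives (i).

For (ii) it suffices to show $P(\rho_1'\ge b)\ge c_L/m$ in every state. If $\rho_1\ge2b$, any input with $|X|^2\le br/8$ will do, by (15).

Otherwise let $\kappa=h/(8N)$. By the pigeonhole principle there is $v\in[b/\kappa,Cb]$ such that no weight has norm in $[\kappa v,14v]$. By (6), with probability at least $c_L/m$,
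$$\sqrt{vr}\le|X|\le2\sqrt{vr},\qquad\sqrt{vr}/(4N)\le e\le3\sqrt{vr}.$$
Then $2\kappa v\le\lambda_i|X|\le6v$ and $\lambda_i\le1/2$ for all $i$. A weight of norm below $\kappa v$ ends with norm at least $\kappa v\ge b$. A weight of norm above $14v$ ends with norm at least $7v-6v\ge b$. ∎

**Proof of Theorem 2:** *Lower bound.* Let $m_0$ be the largest power of two not exceeding $c_L\tau$, and let $m_j=2^{-j}m_0$ for $0\le j<k$. The intervals $(t-2m_j,t-m_j]$ are disjoint. By (ii), except with probability $(1-\pi_L)^k$, there is a $j$ and a time in interval $j$ at which $\rho_1\ge b_{m_j}$. Applying (i) at the first such time gives
$$P\big(\rho_1(t)<c_{L,k}\ell\big)\le(1-\pi_L)^k+CL^{-\alpha/2}.$$
Choose $L$ large and then $k$ large.

*Upper bound.* Fix $L$ so that the exceptional probability in (i) is at most $1/2$, and let $m=m_0$. Divide the last $n$ steps into blocks of length $2m$, counting backwards from $t$.

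In each block, with conditional probability at least $\pi_L/2$, we have $\rho_1\ge b_m/2$ throughout the second half. With probability tending to one, at least $m/2$ of the inputs in that half have norm at most $b_m/4$. So with conditional probability at least $\pi_L/4$, the sum of $\epsilon$ over the block is at least $mb_m/(8r)\ge c$.

By (A) and (4), with probability at least $1-\delta$,
$$\rho_N(t)\le C_\delta\Big(a\exp(-cn/\tau)+\frac1a\sum_{j\ge1}\exp(-cj)\,\Sigma_j\Big),$$
where $\Sigma_j$ is the sum of $|X|^2$ over block $j$. The first term tends to 0. By (14), we have $\Sigma_j\le\Lambda\exp(cj/2)\tau^{2/\alpha}$ for all $j$, except with probability $C\Lambda^{-\alpha/2}$. Hence $\rho_N(t)/\ell$ is bounded in probability. ∎

**Conjecture:** With a floor and $N\ge2$, finite variance is also necessary for $\rho_N(t)$ to be bounded in probability, without any regularity assumption on the tail.
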